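\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Rough Collective References in Robust McKean--Vlasov Systems with Asymmetric Loss Aversion: Free Interpolation on Porous Sets and the Sharp Contact Exponent}
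\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In robust McKean--Vlasov systems with asymmetric loss aversion, the nonsmooth threshold lies at a collective reference $R_t=\E^P[\chi(X_t)]$, where $\chi$ is Lipschitz and the variance rate is only known to belong to an interval $[\underline a,\overline a]$, with $0<\underline a<\overline a$. We ask how freely this curve can move, and whether a population can gather on a threshold that it generates itself. We prove that collective references interpolate all $1/2$-H\"older functions on a compact set of positive times if and only if that set is porous. We deduce that a self-generated threshold is, at the level of exponents, as bad as an arbitrary Borel curve. In both cases the worst expected time spent within distance $\eps$ of the threshold has the same exponent $\alpha$. We show that $1/2\le\alpha<1$, that $1-\alpha$ is comparable to $1-\underline a/\overline a$, and that $\alpha\to1/2$ as $\overline a/\underline a\to\infty$. The number $\alpha$ is also the optimal exponent for the Yosida approximation of the backward component. Thus the linear rates known for regular interfaces fail for Lipschitz observables under any amount of volatility uncertainty.
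\end{abstract}

\noindent\textbf{R\'esum\'e en fran\c cais.}
Sous incertitude de volatilit\'e, les r\'ef\'erences collectives $t\mapsto\E^P[\chi(X_t)]$, avec $\chi$ lipschitzienne, interpolent toutes les fonctions $1/2$-h\"old\'eriennes sur un compact de temps strictement positifs si et seulement si ce compact est poreux. Le temps pass\'e pr\`es d'un tel seuil a donc, dans le pire des cas, le m\^eme exposant $\alpha\in[1/2,1[$ que pour une courbe bor\'elienne arbitraire. Cet exposant est aussi l'ordre optimal de l'approximation de Yosida.

\section{Introduction}

\subsection{Background and motivation}

Kayembe Tshiswaka, Mabela Matendo, Bosonga Bofeki and Mbuyi Mukendi \cite{Source} introduced mean-field systems in which each agent compares its state with a benchmark computed from the population. The benchmark is the expectation of a Lipschitz observable. The response of the agent jumps at the benchmark, and the volatility is uncertain. These authors identify the mass near the threshold as the main obstacle to quantitative estimates, and suggest a non-contact hypothesis.

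Two later papers control this mass through occupation times. In \cite{OccChaos}, occupation bounds are converted into approximation rates. In \cite{OccYosida}, the expected time within distance $\eps$ of a moving interface is shown to be $O(\eps)$, and the Yosida error to be $O(\lambda)$. This requires non-degeneracy and a regularity assumption on the motion of the interface. It is also observed there that the time regularity of a control which shifts the interface cannot be dropped.

In the original model no control shifts the threshold. It is an average over the population, and one might expect averaging to make it regular. This leads to our question.

\begin{quote}
\emph{How freely can a collective reference move, and can the population gather on it?}
\end{quote}

Several neighboring results are known. At a single prescribed time, a martingale with uncertain volatility can concentrate anomalously near a point \cite{KPV,GPZ}. Tanaka's formula shows that this effect disappears after integration in time along any curve of finite variation. For an arbitrary curve, Krylov's estimate \cite{Krylov} gives the bound $O(\eps^{1/2})$. Following Krylov \cite{Krylov16}, Dong and Li \cite{DongLi} recently proved that the underlying Lebesgue exponent $2$ cannot be lowered uniformly in the ellipticity ratio. Their result concerns general functions of time and space, whereas a threshold occupies one point at each time and is determined by the law of the process. Bass and Burdzy \cite{BassBurdzy} studied the pathwise supremum of Brownian local times over H\"older curves; our curves are deterministic. Finally, Lowther \cite{Lowther} showed that Lipschitz functions of one-dimensional semimartingales are Dirichlet processes. We know of no earlier interpolation theorem for their expectations.

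\subsection{The model under study}

The phenomenon already occurs for the simplest forward dynamics allowed in \cite{Source}:
\[
X_t=x_0+B_t,\qquad d\langle B\rangle_t=a_t\,dt,\qquad \underline aI\le a_t\le\overline aI .
\]
Under an admissible probability $P$, the collective reference is $R_t=\E^P[\chi(X_t)]$, with $\chi:\R^d\to\R$ Lipschitz. The backward equation is driven by $A^0(X_t,R_t)$, the element of least norm of
\begin{equation}\label{eq:A}
A(x,r)=\partial_x\Big[\sum_{i=1}^d\big(\kappa_+(x_i-r)_++\kappa_-(x_i-r)_-\big)+\frac{\eps_0}{2}|x|^2\Big],
\end{equation}
where $\kappa_->\kappa_+>0$ and $\eps_0>0$. This signal jumps whenever a coordinate of $X_t$ crosses $R_t$.

\subsection{Analytical difficulties and strategy}

Every reference is $1/2$-H\"older. For it to move by an amount of order $\delta$ in time $\delta^2$, a fixed fraction of the population must lie where $\chi$ is far from affine at scale $\delta$. A Lipschitz function, however, is almost affine at most points and most scales. This restricts the reference, and it is the reason why porosity is necessary.

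On a porous set of times we overcome the restriction by acting in the gaps. At each scale we use the volatility to tilt the density toward the places where $\chi$ is still oscillating. A Lyapunov inequality shows that a fixed fraction of the population stays in such places through infinitely many scales. A second, smaller tilt then steers the reference.

To produce contact, we concentrate part of the population along a self-similar graph over a porous set. The rest of the population makes the reference follow that graph. To prove optimality, we show that every concentrating law and curve yield a pattern that can be iterated, with only a logarithmic loss.

The tilts are of Riesz-product type, and the Lyapunov inequality is a drift condition of the kind used for Markov chains. The iteration of compactly supported perturbations in the plane $(u_{xx},u_t)$, with separate splittings in space and time, comes from convex integration \cite{AFS,DongLi}.

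\subsection{Main contributions}

\textbf{A Carleson estimate.}
Every reference of a uniformly elliptic forward dynamics satisfies Strichartz's condition for having half a derivative in BMO (Theorem~\ref{thm:carleson}).

\medskip\noindent\textbf{Free interpolation.}
Collective references interpolate all $1/2$-H\"older functions on a compact set $K\subset(0,T]$ if and only if $K$ is porous (Theorem~\ref{thm:interp}). The criterion is the same in every dimension and for every ratio $\overline a/\underline a>1$.

\medskip\noindent\textbf{The sharp contact exponent.}
There is a number $\alpha$, depending only on $\overline a/\underline a$, with two properties (Theorem~\ref{thm:contact}). The expected time within distance $\eps$ of any Borel curve is $O(\eps^\alpha\log^2(1/\eps))$. For each $s>\alpha$, a single law and a single Lipschitz observable make the expected time within distance $\eps$ of the population's own reference at least $c\eps^s$, for all $\eps\le1$. Moreover, with absolute constants $c,C>0$,
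\[
\max\Big\{\frac12,\frac{\underline a}{\overline a}\Big\}\le\alpha\le
\min\Big\{1-c\Big(1-\frac{\underline a}{\overline a}\Big),\ \frac12+\frac{C}{\log(\overline a/\underline a)}\Big\}.
\]

\medskip\noindent\textbf{The Yosida exponent.}
Over the class of Lipschitz observables, the optimal exponent for the regularization error is $\alpha$ (Theorem~\ref{thm:yosida}).

\subsection{Organization of the paper}

Section 2 fixes the notation and collects the tools. Section 3 proves the Carleson estimate, and Section 4 the interpolation theorem. Section 5 identifies the contact exponent. Section 6 treats the backward component, and Section 7 states what remains open.

\section{Robust probabilistic framework and preliminary tools}

\subsection{Admissible probabilities and collective references}

After rescaling time and space, we may assume that
\[
T=1,\qquad \underline a=2/\Lambda,\qquad \overline a=2\Lambda,\qquad \Lambda>1 .
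\]
We put $\nu=1-1/\Lambda$. Until Section 6 we take $x_0=0$.

Let $\cP_d$ be the set of laws on $C([0,1];\R^d)$ under which the canonical process $B$ is a martingale with $B_0=0$ and $d\langle B\rangle_t=a_t\,dt$, where $\underline aI\le a_t\le\overline aI$. The bounds on $a$ say that, for each unit vector $e$, the process $(e\cdot B_t)^2-\underline at$ is a submartingale and $(e\cdot B_t)^2-\overline at$ is a supermartingale. With the usual moment bounds, this shows that $\cP_d$ is convex and weakly compact. We write $\cP=\cP_1$.

Under a law in $\cP_d$, each coordinate has its law in $\cP$. Conversely, a law in $\cP$ extends to one in $\cP_d$ by adding independent Brownian coordinates of variance rate $2$. It therefore suffices to construct examples for $d=1$.

\begin{definition}
For $P\in\cP_d$ and $\chi$ Lipschitz, the \emph{collective reference} and the \emph{contact time} are
\[
R^{P,\chi}_t=\E^P[\chi(B_t)],\qquad
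\cO^{P,\chi}(\eps)=\int_0^1P\Big(\min_i|B^i_t-R^{P,\chi}_t|\le\eps\Big)dt .
\]
We also set
\[
\Theta(\eps)=\sup_{P\in\cP}\ \sup_{\gamma:[0,1]\to\R\text{ Borel}}\ \int_0^1P(|B_t-\gamma(t)|\le\eps)\,dt .
\]
\end{definition}

Clearly $\cO^{P,\chi}\le d\,\Theta$. Since $\E^P|B_t-B_s|\le C|t-s|^{1/2}$, every reference is $1/2$-H\"older.

\begin{definition}
A compact set $K\subset\R$ is \emph{porous}, with constant $\varsigma\in(0,1)$, if every bounded interval $J$ contains an open interval of length $\varsigma|J|$ that does not meet $K$.
\end{definition}

\subsection{Admissible densities}

Let $g_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, let $H_tf=g_t*f$, and let $\T=\R/2\pi\mathbb Z$. Consider the convex cone
\[
\mathcal C=\{(p,q)\in\R^2:\ p/\Lambda\le q\le\Lambda p\}.
\]
We write $z\succeq z'$ when $z-z'\in\mathcal C$. \emph{In such relations a scalar $b$ stands for the pair $(b,b)$.} Directly from the definition,
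\begin{equation}\label{eq:cone}
1+z\succeq0\quad\text{if }|z|_\infty\le\frac\nu2,
\qquad\quad
(p,q)\succeq\frac{\min\{\Lambda q-p,\ \Lambda p-q\}}{\Lambda-1}.
\end{equation}
For a function $w(t,x)$ we put $\cD w=(w_{xx},w_t)$. Adding $\cD w$ to $(p,q)$ preserves the equation $p_t=q_{xx}$.

\begin{lemma}[Realization of densities]\label{lem:real}
Let $p>0$ and $q$ be smooth on $(0,1]\times\R$, with $p_t=q_{xx}$ and $(p,q)\succeq0$. Suppose that $p=q=g$ outside a compact subset of $(0,1]\times\R$. Then there is $P\in\cP$ under which $B_t$ has density $p(t,\cdot)$ for every $t>0$. The same holds on $\T$, with the periodized heat kernel, for the law of $B_t$ modulo $2\pi$.
\end{lemma}

\begin{proof}
The function $a=2q/p$ takes values in $[\underline a,\overline a]$, has bounded derivatives of all orders, and equals $2$ near $t=0$. Let $P$ be the law of the solution of $dX=\sqrt{a(t,X)}\,dW$, $X_0=0$. Let $v$ solve $v_t+\frac a2v_{xx}=0$ with smooth compactly supported terminal value $f$ at time $t_1$. Then $\int vp\,dx$ is constant in time. Hence $\int fp(t_1)\,dx=v(0,0)=\E^P[f(B_{t_1})]$.
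\end{proof}

\begin{remark}
Our examples are mixtures of weak limits of such laws, but only their one-time marginals matter. By Gy\"ongy's theorem \cite{Gyongy}, each can be replaced by the law of a diffusion with a Borel variance rate $a(t,x)\in[\underline a,\overline a]$.
\end{remark}

\subsection{Two classical occupation bounds}

Call $X$ an \emph{elliptic process} if $X_0$ is integrable and $dX_t=b_t\,dt+dN_t$, where $|b_t|\le\bar b$ and $N$ is a continuous martingale with $\underline aI\le d\langle N\rangle_t/dt\le\overline aI$.

\begin{lemma}[Krylov's estimate]\label{lem:krylov}
For an elliptic process and a Borel function $f\ge0$,
\[
\E\int_0^1f(t,X_t)\,dt\le C(d,\Lambda,\bar b)\,\sup_{x}\|f\|_{L^{d+1}((0,1)\times B(x,1))}.
\]
\end{lemma}

\begin{proof}
Let $\tau_0=0$, and let $\tau_{n+1}$ be the first time after $\tau_n$ at which $|X-X_{\tau_n}|=1$. The estimate of \cite[Chapter 2, \S2]{Krylov} gives the stated bound for the integral over $[\tau_n\wedge1,\tau_{n+1}\wedge1]$, conditionally on the past at $\tau_n$. The number of $n\ge1$ with $\tau_n\le1$ is at most $\sum_n|X_{\tau_{n+1}\wedge1}-X_{\tau_n\wedge1}|^2$. This sum has expectation at most $2(d\overline a+\bar b^2)$.
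\end{proof}

\begin{lemma}\label{lem:apriori}
We have $\Theta(\eps)\le C\eps^{1/2}$ and $\Theta(\eps)\le C\eps^{\underline a/\overline a}$.
\end{lemma}

\begin{proof}
The first bound is Lemma~\ref{lem:krylov} for the indicator of a tube. For the second we use a Gaussian supersolution, as in \cite{HWZ}. Put $\varrho=\underline a/\overline a$, $v=\eps^2+\overline a(t-r)$ and $f(r,y)=v^{-\varrho/2}e^{-(y-x)^2/2v}$. For $a\in[\underline a,\overline a]$,
\[
f_r+\frac a2f_{yy}=f\Big[\frac{\underline a-a}{2v}+\frac{(a-\overline a)(y-x)^2}{2v^2}\Big]\le0 .
\]
It\^o's formula gives $P(|B_t-x|\le\eps)\le C\eps^\varrho t^{-\varrho/2}$, which we integrate in $t$.
\end{proof}

\section{Regularity of collective references}

\subsection{A Carleson estimate}

The condition below is the one by which Strichartz \cite{Strichartz} characterized functions with half a derivative in BMO.

\begin{theorem}[Carleson estimate]\label{thm:carleson}
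Let $X$ be an elliptic process, let $\chi$ be $L$-Lipschitz, and let $R_t=\E[\chi(X_t)]$. For every interval $J\subset[0,1]$,
\[
\iint_{J\times J}\frac{|R_t-R_{t'}|^2}{|t-t'|^2}\,dt\,dt'\le C(d,\Lambda,\bar b)\,L^2|J| .
\]
\end{theorem}

\begin{proof}
Parabolic rescaling reduces the claim to $J=[0,1]$ and does not increase $\bar b$. We may also take $L=1$.

\step{A square function.}
Let $\varphi$ be a smooth even probability density supported in the unit ball. Put $\varphi_s=s^{-d}\varphi(\cdot/s)$, $\chi_s=\chi*\varphi_s$, and
\[
G_s=s^{-1}|\chi-\chi_s|+s|D^2\chi_s|,\qquad S=\int_0^1G_s^2\,\frac{ds}s .
\]
Since $|\chi-\chi_s|^2\le s\int_0^s|\partial_u\chi_u|^2du$, we have
\[
S\le2\int_0^1\big(|\partial_s\chi_s|^2+|sD^2\chi_s|^2\big)\frac{ds}s .
\]
The function $\partial_s\chi_s$ and the entries of $sD^2\chi_s$ are finite sums of terms $\psi_s*\partial_j\chi$, with $\psi$ smooth, of mean zero and supported in the unit ball. By the Littlewood--Paley theorem \cite[Chapter I]{Stein}, the map $F\mapsto(\int_0^\infty|\psi_s*F|^2ds/s)^{1/2}$ is bounded on $L^{2d+2}$. Apply it to $F=\I_{B(x,2)}\partial_j\chi$. This gives $\|S\|_{L^{d+1}(B(x,1))}\le C$ for every $x$. Lemma~\ref{lem:krylov} then yields $\E\int_0^1S(X_t)\,dt\le C$.

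\step{Time increments.}
Let $h=s^2$. It\^o's formula for $\chi_s(X)$ gives
\[
|R_{t+h}-R_t|\le s\,\E G_s(X_t)+s\,\E G_s(X_{t+h})+\frac Cs\int_t^{t+h}\E G_s(X_u)\,du+\bar bh .
\]
By the Cauchy--Schwarz inequality,
\[
\int_0^{1-h}|R_{t+h}-R_t|^2dt\le Ch\,\E\int_0^1G_s(X_t)^2dt+Ch^2 .
\]
Divide by $h^2$ and integrate over $h\in(0,1)$.
\end{proof}

\subsection{An obstruction to interpolation}

\begin{proposition}\label{prop:nec}
Let $K\subset[0,1]$ be compact and not porous. No collective reference agrees on $K$ with the $1/2$-H\"older function $W(t)=\sum_{n\ge0}10^{-n}\cos(100^nt)$.
\end{proposition}

\begin{proof}
Suppose that $R=W$ on $K$. For every $\varsigma>0$ there is an interval $J\subset[0,1]$ all of whose points lie within $\varsigma|J|$ of $K$. Indeed, it suffices to take the middle third of an interval in which $K$ leaves only very small gaps. Both functions are $1/2$-H\"older, so $|R-W|\le C_1(\varsigma|J|)^{1/2}$ on $J$, with $C_1$ independent of $\varsigma$ and $J$.

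Let $n$ and $h$ satisfy
\[
10\,C_1(\varsigma|J|)^{1/2}\le10^{-n}\le|J|^{1/2}/10,\qquad 2\pi/3\le100^nh\le\pi .
\]
The $n$th term of $W(t+h)-W(t)$ has modulus at least $\sqrt3\,10^{-n}|\sin(100^n(t+h/2))|$. The other terms contribute at most $10^{-n}(\pi+2)/9$. The sine has modulus at least $2^{-1/2}$ on a set of $t\in J\cap(J-h)$ of measure at least $|J|/4$. On that set, $|R_{t+h}-R_t|\ge0.4\cdot10^{-n}$.

Each such $n$ therefore contributes at least $c|J|$ to the integral in Theorem~\ref{thm:carleson}, with $c$ absolute, and the ranges of $h$ are disjoint. The number of these $n$ tends to infinity as $\varsigma\to0$. This is a contradiction.
\end{proof}

\section{Free interpolation on porous sets}

In Sections 4.1--4.3, $K\subset(0,1]$ is a nonempty compact porous set with constant $\varsigma$. We fix
\[
C_0=6/\varsigma,\qquad\theta=\nu/(4C_0),\qquad\beta=\theta/76 .
\]
The integer $M\ge8$ will be large, depending only on $K$ and $\Lambda$. Put
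\[
\omega=M^{-1/4},\qquad\delta_k=M^{-k},\qquad h_k=\omega^6\delta_k^2,\qquad U_k=\{t:\dist(t,K)<h_k/C_0\}.
\]
Then
\begin{equation}\label{eq:scales}
h_{k-1}^{-1/2}=\frac\omega{\delta_k},\qquad h_k=\omega^8h_{k-1},\qquad\frac{h_k}{\delta_k}=\omega^2\delta_{k+1}.
\end{equation}
Constants in $O(\cdot)$ depend only on $\varsigma$ and $\Lambda$, and never on $k$ or $M$. Integrals without a stated variable are over $x\in\T$.

\subsection{Construction of the observable}

Define even trigonometric polynomials $m_k$ by
\[
m_0=0,\qquad m_k=m_{k-1}+\beta(1-m_{k-1}^2)\cos(x/\delta_k).
\]
Set $\chi_k(x)=\int_0^xm_k(y)\,dy$ and $V_k=(1-m_k^2)^{-1}$. The function $V_k$ is large where the slope $m_k$ has almost stopped oscillating.

\begin{lemma}[Properties of the observable]\label{lem:chi}
We have $|m_k|<1$, $|m_k^{(n)}|\le(2/\delta_k)^n$ and $|V_k'|=O(V_k/\delta_k)$. Moreover,
\begin{equation}\label{eq:V}
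V_k\le V_{k-1}\big(1+2\beta m_{k-1}\cos(x/\delta_k)+19\beta^2\big).
\end{equation}
The functions $\chi_k$ converge to an odd, $2\pi$-periodic, $1$-Lipschitz function $\chi$, and $\|\chi-\chi_k\|_\infty\le2\pi\delta_{k+1}$.
\end{lemma}

\begin{proof}
Expanding the square gives $1-m_k^2=(1-m_{k-1}^2)(1-y_k)$, where
\[
y_k=2\beta m_{k-1}\cos(x/\delta_k)+\beta^2(1-m_{k-1}^2)\cos^2(x/\delta_k).
\]
By induction, $|y_k|\le3\beta$ and $|m_k|<1$. The inequality $(1-y)^{-1}\le1+y+2y^2$ for $|y|\le1/2$ gives \eqref{eq:V}.

Also by induction, $m_k$ has degree at most $2M^k$. Bernstein's inequality bounds its derivatives. Hence $y_j'=O(M^j)$, and the bound on $V_k'$ follows from $\log V_k=-\sum_{j\le k}\log(1-y_j)$.

The frequencies of $m_k-m_{k-1}$ have modulus at least $M^k-4M^{k-1}\ge M^k/2$. Thus, for $l>k$, the function $\chi_l-\chi_k$ is an odd trigonometric polynomial with frequencies of modulus at least $N=M^{k+1}/2$. Bohr's inequality \cite{Bohr} states that $\|f\|_\infty\le\frac\pi{2N}\|f'\|_\infty$ for polynomials with such frequencies. Since $|m_l-m_k|\le2$, the remaining assertions follow.
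\end{proof}

\subsection{A clock that runs only in the gaps}

\begin{lemma}\label{lem:clock}
For each $k$ there is a smooth function $\tau:\R\to\R$ such that $0\le\tau'\le C_0$, $h_k\le t-\tau(t)\le3h_k$, and $\tau'=0$ on $U_k$.
\end{lemma}

\begin{proof}
In each interval $[jh_k,(j+1)h_k]$ choose an open interval of length $\varsigma h_k$ that misses $K$. On its middle third, let $\tau'$ be a smooth bump of integral $h_k$ and height at most $6/\varsigma$. Let $\tau'=0$ elsewhere, and normalize by $\tau(0)=-2h_k$.
\end{proof}

\subsection{Steering the reference}

\begin{proposition}[Multiscale steering]\label{prop:steer}
The following holds if $M$ is large enough. Let $\phi:\R\to\R$ satisfy $\|\phi\|_\infty+[\phi]_{1/2}\le M^{-2}$. Let $p_0$ be the periodized heat kernel and let $e_0=0$. There are smooth functions $p_k>0$ and $e_k$ on $(0,\infty)\times\T$, equal to $p_0$ and $0$ for $t\notin U_0$, such that
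\[
\partial_tp_k=\partial_{xx}(p_k+e_k),\qquad|e_k|\le\nu p_k,\qquad\int p_k=1,
\]
and such that, for $t\in U_k$,
\begin{enumerate}
\item[\rm(a)] $e_k=0$;
\item[\rm(b)] $|\partial_x^np_k|\le h_k^{-n/2}p_k$ for $n=1,2,3$;
\item[\rm(c)] $\int V_kp_k\le2$;
\item[\rm(d)] $|\int\chi p_k-\phi(t)|\le\omega\delta_{k+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For large $M$ we have $U_0\subset[\frac12\min K,2]$, and (b) holds for $k=0$. The other properties hold for $k=0$ because $V_0=1$ and $\int\chi p_0=0$.

Assume the assertions at level $k-1$. Write $p=p_{k-1}$, $m=m_{k-1}$, $V=V_{k-1}$, $\delta=\delta_k$, $h=h_k$, $\mathsf c=\cos(x/\delta)$ and $\mathsf s=\sin(x/\delta)$. On $U_{k-1}$, by \eqref{eq:scales} and Lemma~\ref{lem:chi},
\begin{equation}\label{eq:slow}
p_t=p_{xx},\quad|\partial_x^np|\le(\omega/\delta)^np,\quad|m^{(n)}|\le(\omega/\delta)^n,\quad|V'|\le(\omega/\delta)V,
\end{equation}
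for $n=1,2,3$. We shall average fast oscillations by the integration-by-parts bound
\begin{equation}\label{eq:avg}
\Big|\int f\,e^{ijx/\delta}\Big|\le\delta\int|f'|,\qquad j=1,2 .
\end{equation}

\step{The two tilts.}
On $U_{k-1}\times\T$ define
\[
F^0=\theta\delta^2pm\,\mathsf c,\qquad F^1=-\delta^2p\,\mathsf s,\qquad\Xi^j(t)=\int\chi F^j_{xx}.
\]
By \eqref{eq:slow},
\begin{gather*}
F^0_{xx}=-\theta pm\,\mathsf c+O(\omega p),\qquad F^1_{xx}=p\,\mathsf s+O(\omega p),\\
F^j_{xxx}=O(p/\delta),\qquad F^j_t=O(\omega^2p),\qquad F^j_{xt}=O(\omega^2p/\delta).
\end{gather*}
Replace $\chi$ by $\chi_k$ and integrate by parts twice. This gives $\Xi^j=\int m_k'F^j+O(\delta_{k+1})$. Now $m_k'=-\beta\delta^{-1}(1-m^2)\mathsf s+O(\omega/\delta)$. So \eqref{eq:avg} yields
\[
\Xi^0=O(\omega\delta),\qquad\Xi^1=\frac{\beta\delta}2\int\frac pV+O(\omega\delta)\ge\frac{\beta\delta}5 .
\]
The last inequality uses (c): by Jensen's inequality, $\int p/V\ge1/2$. Also $(\Xi^j)'=-\int\chi'F^j_{xt}=O(\omega^2/\delta)$.

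\step{Choice of the steering amplitude.}
Let $\phi_k$ be a mollification of $\phi$ at time scale $\delta^2$. Then $|\phi_k-\phi|\le M^{-2}\delta$ and $\phi_k'=O(M^{-2}/\delta)$. Put $D=\phi_k-\int\chi p$. On $U_{k-1}$, property (d) and the identity $\frac d{dt}\int\chi p=-\int\chi'p_x$ give
\[
D=O(\omega\delta),\qquad D'=O(\omega/\delta).
\]
Therefore $y=(D-\Xi^0)/\Xi^1$ satisfies $y=O(\omega)$ and $y'=O(\omega/\delta^2)$.

Choose a smooth function $\eta(t)\in[0,1]$ with $\eta'=O(1/h_{k-1})$. We require $\eta=1$ where $\dist(t,K)\le h_{k-1}/(4C_0)$ and $\eta=0$ where $\dist(t,K)\ge h_{k-1}/(2C_0)$. Set $F=\eta\,(F^0+yF^1)$, extended by zero. Then
\begin{equation}\label{eq:F}
F_{xx}=-\eta\theta pm\,\mathsf c+O(\omega p),\qquad F_t=O(\omega p),\qquad F_{xxx}=O(p/\delta).
\end{equation}
In particular $|F_{xx}|+|F_t|\le2\theta p$ for large $M$. By the choice of $y$,
\begin{equation}\label{eq:exact}
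\int\chi F_{xx}=D\qquad\text{wherever }\eta=1 .
\end{equation}

\step{The new density.}
With $\tau$ from Lemma~\ref{lem:clock}, define
\[
w(t)=H_{t-\tau(t)}F(\tau(t)),\qquad p_k=p+w_{xx},\qquad e_k=e_{k-1}+w_t-w_{xx}.
\]
The equation and the total mass are preserved, and
\[
w_t-w_{xx}=\tau'(t)\,H_{t-\tau(t)}(F_t-F_{xx})(\tau(t)).
\]
Nothing changes at time $t$ unless $\tau(t)\in\operatorname{supp}\eta$. In that case $[\tau(t),t]\subset U_{k-1}$, because $h=\omega^8h_{k-1}$. Hence $e_{k-1}(t)=0$ and $H_{t-\tau(t)}p(\tau(t))=p(t)$. Positivity of the heat semigroup gives
\[
|w_{xx}|\le2\theta p\le p/2,\qquad|e_k|\le2C_0\theta p=\nu p/2\le\nu p_k .
\]
Property (a) holds because $\tau'=0$ on $U_k$ and $U_k\subset U_{k-1}$.

\step{Recovery of the derivative bounds.}
From now on $t\in U_k$. Write $\tau=\tau(t)$ and $\ell=t-\tau\in[h,3h]$. For large $M$ we have $\eta=1$ on $[\tau,t]$. By \eqref{eq:slow},
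\[
p(\tau,x-z)\le e^{|z|/\sqrt h}p(\tau,x),\qquad p(\tau,x)=(1+O(\omega))\,p(t,x).
\]
Convolve the last bound in \eqref{eq:F} with $|g_\ell^{(n-1)}|$. Since $\sqrt h=\omega^3\delta$, we obtain
\[
\partial_x^nw_{xx}=O\big(h^{-(n-1)/2}\delta^{-1}p\big)=O\big(\omega^3h^{-n/2}p\big),\qquad n=1,2,3 .
\]
Also $|\partial_x^np|\le\omega^{4n}h^{-n/2}p$ and $p\le2p_k$. This proves (b) for large $M$.

The same bound on $F_{xxx}$ gives $w_{xx}(t)-F_{xx}(\tau)=O(\sqrt h\,p/\delta)$. Consequently,
\begin{equation}\label{eq:tilt}
p_k=p\,\big(1-\theta m\,\mathsf c+O(\omega)\big).
\end{equation}

\step{The Lyapunov inequality.}
Multiply \eqref{eq:V} by \eqref{eq:tilt} and integrate. Apply \eqref{eq:avg} to $f=Vpm$ and $f=Vpm^2$, and then use $Vm^2=V-1$. We get
\begin{align*}
\int V_kp_k&\le\int Vp\,\big(1+19\beta^2-\theta\beta m^2\big)+O(\omega)\int Vp\\
&=\big(1+19\beta^2-\theta\beta+O(\omega)\big)\int Vp+\theta\beta .
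\end{align*}
Here $19\beta^2=\theta\beta/4$, and the error $O(\omega)$ is at most $\theta\beta/4$ for large $M$. The right-hand side is then at most $2(1-\theta\beta/2)+\theta\beta=2$. This proves (c).

\step{The interpolation error.}
By \eqref{eq:exact},
\[
\int\chi p_k(t)-\phi_k(t)=D(\tau)-D(t)-\int_0^\ell\Big(\int\chi'\,H_uF_{xxx}(\tau)\Big)du=O(h/\delta).
\]
By \eqref{eq:scales}, this is $O(\omega^2\delta_{k+1})$. Since $|\phi_k-\phi|\le\omega^4\delta_{k+1}$, property (d) follows for large $M$.

None of the conditions imposed on $M$ depends on $k$ or $\phi$, so the induction is complete.
\end{proof}

\subsection{The interpolation theorem}

Porosity also characterizes the boundary sets of free interpolation for analytic H\"older classes \cite{Dynkin}. The next statement has the same form, although we do not use that theory.

\begin{theorem}[Free interpolation]\label{thm:interp}
Let $d\ge1$ and $\Lambda>1$, and let $K\subset(0,1]$ be compact and nonempty. The following are equivalent.
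\begin{enumerate}
\item[\rm(i)] $K$ is porous.
\item[\rm(ii)] For every $1/2$-H\"older function $\phi:K\to\R$, there are $P\in\cP_d$ and a Lipschitz function $\chi$ such that $R^{P,\chi}=\phi$ on $K$.
\end{enumerate}
In that case the observable in {\rm(ii)} can be taken to be a multiple of one bounded odd function of $x_1$, which depends only on $K$ and $\Lambda$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:nec} shows that (ii) implies (i).

Assume (i), and let $d=1$. Extend $\phi$ to a bounded $1/2$-H\"older function on $\R$. The reference is linear in the observable, so we may assume that $\|\phi\|_\infty+[\phi]_{1/2}\le M^{-2}$. Take $\chi$ from Lemma~\ref{lem:chi} and $(p_k,e_k)$ from Proposition~\ref{prop:steer}.

Since $1-\nu=1/\Lambda$ and $1+\nu\le\Lambda$, we have $(p_k,p_k+e_k)\succeq0$. Lemma~\ref{lem:real} gives $P_k\in\cP$ with $|\E^{P_k}\chi(B_t)-\phi(t)|\le\delta_{k+1}$ on $K$. As $\chi$ is bounded and continuous, any weak limit point $P$ of $(P_k)$ satisfies $R^{P,\chi}=\phi$ on $K$.
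\end{proof}

\section{The contact exponent}

\subsection{Concentration blocks}

Let $Q=[0,1]^2$, with coordinates $(t,x)$.

\begin{definition}\label{def:block}
A \emph{block} of size $n\in[2,\infty)$ consists of a function $w\in C_c^\infty((0,1)^2)$ and a nonempty finite family of boxes $Q_j\subset Q$ with weights $c_j>0$. Each $Q_j$ is a translate of $[0,n^{-2}]\times[0,n^{-1}]$. The time projections of the boxes are pairwise disjoint, and
\begin{equation}\label{eq:block}
1+\cD w\succeq\sum_jc_j\I_{Q_j}\qquad\text{on }Q .
\end{equation}
The \emph{exponent} of the block is the number $s$ given by $n^{-3}\sum_jc_j=n^{-s}$. The \emph{contact exponent} $\alpha=\alpha(\Lambda)$ is the infimum of the exponents of all blocks.
\end{definition}

Integrating the first component of \eqref{eq:block} shows that $\alpha\ge0$.

\begin{lemma}[Two explicit blocks]\label{lem:blocks}
There are absolute constants $c,C>0$ such that $\alpha\le1-c\nu$ and $\alpha\le\frac12+C/\log\Lambda$.
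\end{lemma}

\begin{proof}
Let $Q'=[1/3,2/3]^2$. Fix $\zeta\in C_c^\infty((1/4,3/4)^2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $Q'$.

\step{Arbitrary uncertainty.}
Let $w=b\,\zeta\cdot(t+x^2/2)$, where $b$ is a small absolute multiple of $\nu$. By \eqref{eq:cone}, $1+\cD w\succeq0$. Moreover $\cD w=(b,b)$ on $Q'$, and $\cD w=0$ for $x\le1/4$.

For $n>10$, take boxes with time projections $[j/100,j/100+n^{-2}]$, $0\le j\le99$. Place those with $34\le j\le65$ in $Q'$, with weight $1+b$. Place the others in $\{x\le1/4\}$, with weight $1$. As $n\downarrow10$, the exponent tends to $1-\log_{10}(1+0.32\,b)$. This proves the first bound.

\step{Large uncertainty.}
We create $k$ narrow peaks of density and activate them in turn. Fix $\psi\in C_c^\infty((-2,2))$ with $0\le\psi\le1$ and $\psi=1$ on $[-1,1]$. Put $C_1=1+4\|\psi''\|_\infty$ and $k=\lfloor\Lambda/(6C_1)\rfloor$. Since $\alpha\le1$, it suffices to treat $k\ge32$. For $1\le i\le k$ and $j\in\mathbb Z$, set
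\[
x_i=\frac13+\frac i{4k},\qquad t_j=\frac{8j}{k^4},\qquad W_i(x)=\psi(k^2(x-x_i)).
\]
Define $U$ and $z_i$ by $U(0)=U'(0)=z_i(0)=0$ and
\[
U''=1+C_1k\sum_{i=1}^k\psi\Big(\frac{k^2(x-x_i)}2\Big),\qquad
z_i'=k\sum_{j\equiv i\ (\mathrm{mod}\ k)}\psi(k^4(t-t_j))-\frac18\int_\R\psi .
\]
The bumps in $U''$ have disjoint supports, and the $i$th one equals $1$ on $\operatorname{supp}W_i$. The function $z_i'$ has period $8k^{-3}$ and mean zero. Hence $|z_i|\le4k^{-3}$, and $-1/2\le z_i'\le k$.

Let $u=t+U(x)+\sum_iz_i(t)W_i(x)$. On $Q$, the quantity $|u|+|u_x|$ is bounded by an absolute constant. Both $u_t$ and $u_{xx}$ lie in $[1/2,3C_1k]$. Both are at least $k$ on
\[
Q_j=[t_j,t_j+k^{-4}]\times[x_i,x_i+k^{-2}],\qquad i\equiv j\pmod k .
\]
Since $\Lambda\ge6C_1k$, we have $\cD u\succeq0$ everywhere and $\cD u\succeq k/2$ on each $Q_j$.

Put $w=c'\zeta u$, with $c'$ a small absolute constant. Then $|\cD w-c'\zeta\cD u|_\infty\le1/4\le\nu/2$, so $1+\cD w\succeq c'\zeta\cD u$. At least $k^4/30$ of the boxes lie in $Q'$. With weights $c'k/2$, they form a block of size $n=k^2$ with $n^{-3}\sum_jc_j\ge c'/(60k)$. Its exponent is at most $1/2+C/\log k$.
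\end{proof}

\subsection{Self-similar concentration over a porous set}

\begin{proposition}[Iteration of a block]\label{prop:iterate}
Suppose that a block has exponent $s$. Then there are $P^\sharp\in\cP$, a porous compact set $K\subset[3/4,1]$ and a $1/2$-H\"older function $\gamma:K\to\R$ with the following property. For every $1/2$-H\"older function $R$ on $[0,1]$ that equals $\gamma$ on $K$, there is $c>0$ such that
\[
\int_0^1P^\sharp(|B_t-R_t|\le\eps)\,dt\ge c\,\eps^s,\qquad0<\eps\le1 .
\]
\end{proposition}

\begin{proof}
Let $T_j$ be the map of the form $(t,x)\mapsto(t_0+r^2t,y_0+rx)$, $r>0$, that sends $Q$ onto $Q_j$. Let $S_\emptyset$ be the map of this form that sends $Q$ onto $[3/4,1]\times[0,1/2]$. For a word $\mathbf j=j_1\dots j_k$, put
\[
S_{\mathbf j}=S_\emptyset T_{j_1}\cdots T_{j_k},\quad\Delta_{\mathbf j}=S_{\mathbf j}Q,\quad
c_{\mathbf j}=c_{j_1}\cdots c_{j_k},\quad w_{\mathbf j}=\tfrac14n^{-2k}\,w\circ S_{\mathbf j}^{-1}.
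\]
Let $E_k=\bigcup_{|\mathbf j|=k}\Delta_{\mathbf j}$.

\step{Construction of the law.}
By \eqref{eq:block}, $\I_{\Delta_{\mathbf j}}+\cD w_{\mathbf j}\succeq\sum_jc_j\I_{\Delta_{\mathbf jj}}$ everywhere. Let $b=\frac12\min_{\Delta_\emptyset}g$. Multiply these relations by $bc_{\mathbf j}$ and add them. The sum telescopes to
\[
(p_k,q_k):=(g,g)+b\sum_{|\mathbf j|<k}c_{\mathbf j}\cD w_{\mathbf j}\ \succeq\ \frac g2+b\sum_{|\mathbf j|=k}c_{\mathbf j}\I_{\Delta_{\mathbf j}} .
\]
Lemma~\ref{lem:real} gives $P_k\in\cP$ with densities $p_k$. For $l\ge k$, the difference $p_l-p_k$ is the second $x$-derivative of a smooth function supported in $E_k$. Hence
\[
\iint_{E_k}p_l=\iint_{E_k}p_k\ge\frac b8\,n^{-ks}.
\]
Let $P^\sharp$ be a weak limit point of $(P_l)$. Since $E_k$ is closed, the portmanteau theorem gives
\begin{equation}\label{eq:mass}
\int_0^1P^\sharp\big((t,B_t)\in E_k\big)\,dt\ge\frac b8\,n^{-ks}\qquad\text{for all }k .
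\end{equation}

\step{Geometry of the limiting set.}
Boxes of one generation have disjoint time projections. So $\bigcap_kE_k$ is the graph of a function $\gamma$ on a compact set $K$. Two times of $K$ that are first separated at generation $k+1$ are at distance at least $cn^{-2k}$, while the values of $\gamma$ differ by at most $n^{-k}$. Thus $\gamma$ is $1/2$-H\"older.

The time projections of the $Q_j$ miss some open subinterval of $[0,1]$. The projection of each $\Delta_{\mathbf j}$ therefore contains a gap of $K$ of fixed relative length. Let $J$ be an interval with $|J|\le1$. Either its middle third misses $K$, or $J$ contains such a projection of length at least $|J|/(4n^2)$. Longer intervals have large gaps outside $[3/4,1]$. Hence $K$ is porous.

\step{Conclusion.}
Every box $\Delta_{\mathbf j}$ meets the graph of $\gamma$. Therefore $|x-R_t|\le(1+[R]_{1/2})n^{-k}$ for $(t,x)\in E_k$. Apply \eqref{eq:mass} with the least $k$ for which this bound is at most $\eps$.
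\end{proof}

\subsection{Extraction of a block from an arbitrary curve}

A law that concentrates near a curve may use the extreme variance rates there. This would leave no room in $\mathcal C$ for a further perturbation. The next proof creates room by averaging the law over all scales between $\eps$ and $1$.

\begin{proposition}[Upper bound for all curves]\label{prop:upper}
For $0<\eps\le1/2$,
\[
\Theta(\eps)\le C(\Lambda)\,\eps^\alpha\log^2(1/\eps).
\]
\end{proposition}

\begin{proof}
We may assume that $\eps\le1/10$. Put $\ell=\log(1/\eps)$, and fix $P\in\cP$ and a Borel curve $\gamma$. Continue $B$ after time $1$ as a Brownian motion of variance rate $2$. Constants depend only on $\Lambda$.

\step{Averaging over scales.}
Let $u(t,x)=\frac12\E|B_t-x|$. This function is Lipschitz in $x$ and $1/2$-H\"older in $t$, uniformly in $P$. By It\^o's formula, $\cD u=(p,q)$ in the sense of distributions on $\{t>0\}$, where
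\[
p=P(B_t\in dx)\,dt,\qquad q=\tfrac12\E[a_t;B_t\in dx]\,dt .
\]
The measures $\pi^-=\Lambda q-p$ and $\pi^+=\Lambda p-q$ are nonnegative.

Fix a nonnegative $\zeta_0\in C_c^\infty((-1/8,1/8))$ that equals $1$ on $[-1/10,1/10]$. Set
\[
\mathsf k(t,x)=\zeta_0(t)\,(\eps^4+t^2+x^4)^{-3/4},\qquad v=u*\mathsf k\quad\text{on }\{t>1/8\}.
\]
The convolution converges because $\mathsf k$ decays like $|x|^{-3}$. The function $v$ is smooth, $\cD v=(p*\mathsf k,q*\mathsf k)\succeq0$, and $\iint\mathsf k\le C\ell$.

\step{Concentration forces room in the cone.}
Let $t\in[1/4,1]$ and $\sigma\in\{1/\Lambda,\Lambda\}$. It\^o's formula gives
\begin{align*}
\E\,g_{\eps^2}(B_t-x)={}&\E\,g_{\eps^2+\sigma/16}(B_{t-1/16}-x)\\
&+\int_{t-1/16}^t\!\int_\R g''_{\eps^2+\sigma(t-r)}(y-x)\,(q-\sigma p)(dr,dy).
\end{align*}
The first term is at most $C$. The measure $q-\sigma p$ equals $\pi^-/\Lambda$ or $-\pi^+$, according to the value of $\sigma$. If $|t'-t|\le2\eps^2$ and $|x'-x|\le\eps$, then on the domain of integration
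\[
|g''_{\eps^2+\sigma(t-r)}(y-x)|\le C\big(\eps^2+t-r+|y-x|^2\big)^{-3/2}\le C\,\mathsf k(t'-r,x'-y).
\]
Using both values of $\sigma$, we find
\[
\eps^{-1}P(|B_t-x|\le\eps)\le C+C\min_\pm(\pi^\pm*\mathsf k)(t',x').
\]
The second relation in \eqref{eq:cone} turns this into
\begin{equation}\label{eq:room}
1+\cD v(t',x')\succeq c\,\eps^{-1}P(|B_t-x|\le\eps).
\end{equation}

\step{Localization.}
Fix $i\in\mathbb Z$ and let $\widetilde Q=[0,4]\times[i-\frac12,i+\frac32]$. Take a smooth cutoff $0\le\zeta_1\le1$, supported in the interior of $\widetilde Q\cap\{t>1/8\}$ and equal to $1$ on $[1/4,2]\times[i,i+5/4]$. We use translates of one function for the different $i$. On its support, $|v-v(1,i)|+|v_x|\le C\ell$.

Put $w=c'\ell^{-1}\zeta_1\cdot(v-v(1,i))$, with $c'\le1/2$ so small that $|\cD w-c'\ell^{-1}\zeta_1\cD v|_\infty\le\nu/4$. By \eqref{eq:cone},
\begin{equation}\label{eq:loc}
1+\cD w\succeq\tfrac12+c'\ell^{-1}\zeta_1\cD v\succeq c'\ell^{-1}\zeta_1\,(1+\cD v)\succeq0 .
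\end{equation}

Cover $[1/4,1]$ by consecutive closed intervals $I_j$ of length $2\eps^2$, starting at $1/4$. Let
\[
\mu_j=\sup\big\{P(|B_t-x|\le\eps):\ t\in I_j\cap[1/4,1],\ x\in[i,i+1]\big\}.
\]
If $\mu_j>0$, choose a point $(t_j,x_j)$ that attains at least $\mu_j/2$. Let $Q_j$ be the product of the first half of $I_j$ with $[x_j,x_j+\eps]$. By \eqref{eq:room} and \eqref{eq:loc}, we have $1+\cD w\succeq c\mu_j/(\eps\ell)$ on $Q_j$.

Unless all $\mu_j$ vanish, rescaling $\widetilde Q$ parabolically to $Q$ now gives a block of size $2/\eps$ with these weights. Its exponent is at least $\alpha$. Therefore $\eps^2\sum_j\mu_j\le C\ell\eps^\alpha$, and
\[
\int_{1/4}^1\I_{\{\gamma(t)\in[i,i+1]\}}\,P(|B_t-\gamma(t)|\le\eps)\,dt\le C\ell\,\eps^\alpha .
\]

\step{Summation.}
Sum over $|i|\le\ell+2$. At the remaining times $|\gamma(t)|\ge\ell+1$, and the probability is at most $2e^{-\ell^2/(4\Lambda)}\le C\eps$. Since $\alpha\le1$, the integral over $[1/4,1]$ is at most $C\ell^2\eps^\alpha$. For widths $\eps'>1/10$, the corresponding integral is trivially at most $C(\eps')^\alpha$.

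Finally, the law of $(2^jB_{4^{-j}t})_{t\le1}$ belongs to $\cP$. The interval $[4^{-j-1},4^{-j}]$ thus contributes at most $C4^{-j}\ell^2(2^j\eps)^\alpha$. Summing over $j\ge0$ completes the proof.
\end{proof}

\subsection{Contact with the population's own reference}

\begin{theorem}[Sharp contact exponent]\label{thm:contact}
Let $d\ge1$ and $\Lambda>1$.
\begin{enumerate}
\item[\rm(i)] For all $P\in\cP_d$, all Lipschitz $\chi$ and all $\eps\in(0,1/2]$,
\[
\cO^{P,\chi}(\eps)\le d\,\Theta(\eps)\le C(\Lambda)\,d\,\eps^\alpha\log^2(1/\eps).
\]
\item[\rm(ii)] For every $s>\alpha$ there are $P\in\cP_d$, a bounded odd Lipschitz function $\chi$ and $c>0$ such that
\[
\cO^{P,\chi}(\eps)\ge c\,\eps^s\qquad\text{for all }\eps\in(0,1].
\]
\item[\rm(iii)] We have $\alpha=\lim_{\eps\to0}\log\Theta(\eps)/\log\eps$. With absolute constants $c,C>0$,
\[
\max\Big\{\frac12,\frac1{\Lambda^2}\Big\}\le\alpha\le\min\Big\{1-c\Big(1-\frac1{\Lambda^2}\Big),\ \frac12+\frac C{\log\Lambda}\Big\}.
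\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{prop:upper}.

For (ii), let $d=1$. Choose a block of exponent less than $s$, and take $P^\sharp$, $K$ and $\gamma$ from Proposition~\ref{prop:iterate}. Theorem~\ref{thm:interp} gives $P^\flat\in\cP$ and a bounded odd Lipschitz function $\chi$ with $R^{P^\flat,\chi}=2\gamma$ on $K$. Let $\check P^\sharp$ be the law of $-B$ under $P^\sharp$, and set
\[
P=\tfrac12P^\flat+\tfrac14P^\sharp+\tfrac14\check P^\sharp\in\cP .
\]
Since $\chi$ is odd, the last two terms cancel in the reference. Thus $R^{P,\chi}$ is $1/2$-H\"older and equals $\gamma$ on $K$. As $P\ge\frac14P^\sharp$, Proposition~\ref{prop:iterate} proves (ii).

The limit in (iii) follows from (i) and (ii). Lemma~\ref{lem:apriori} then gives the lower bound on $\alpha$. The upper bound is Lemma~\ref{lem:blocks}, since $2\nu\ge1-\Lambda^{-2}$.
\end{proof}

\begin{remark}[Role of the assumptions]
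Both the uncertainty and the low regularity of $\chi$ are needed. If $\Lambda=1$, the Gaussian density gives $\Theta(\eps)\le C\eps$. If $\chi$ is a difference of convex Lipschitz functions, then $R^{P,\chi}$ is a difference of nondecreasing functions. Tanaka's formula for $B^i-R^{P,\chi}$ then gives $\cO^{P,\chi}(\eps)\le C\eps$. By the same argument, the references in (ii) with $s<1$ have infinite variation.
\end{remark}

\section{Consequences for the regularized backward component}

Let $d=1$, $X=x_0+B$ and $R_t=\E^P[\chi(X_t)]$. For $\lambda>0$, let $A^\lambda(\cdot,r)$ be the Yosida approximation of \eqref{eq:A}. Fix $\rho>0$. For $\lambda\ge0$, consider
\[
-dY^\lambda_t=\big[f\big(t,Y^\lambda_t,Z^\lambda_t,\E^P[\psi(Y^\lambda_t)]\big)+\rho A^\lambda(X_t,R_t)\big]dt-Z^\lambda_t\,dB_t-dN^\lambda_t,\qquad Y^\lambda_1=\xi .
\]
Here $\xi\in L^2(P)$ and $\psi$ is Lipschitz. The generator $f$ is progressively measurable, square integrable at the origin, and Lipschitz in its last three arguments uniformly in $P$. Any dependence on $X$ and its law is included in $f$ and $\xi$. The martingale $N^\lambda$ starts at zero and is orthogonal to $B$; it vanishes when $P$ has the representation property. The usual contraction argument \cite{PardouxPeng}, with the Kunita--Watanabe decomposition, gives a unique square-integrable solution. Put
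\[
\mathcal E(\lambda)^2=\sup_{P\in\cP}\E^P\Big[\sup_{t\le1}|Y^\lambda_t-Y^0_t|^2+\int_0^1a_t|Z^\lambda_t-Z^0_t|^2dt\Big].
\]

\begin{theorem}[Optimal Yosida exponent]\label{thm:yosida}
For all such data, $\mathcal E(\lambda)\le C\lambda^\alpha\log^2(1/\lambda)$ for $0<\lambda\le1/2$. Conversely, let $s>\alpha$, $f=0$ and $\xi=0$. There are $x_0$, a Lipschitz observable and $c>0$ such that $\mathcal E(\lambda)\ge c\lambda^s$ for all small $\lambda$.
\end{theorem}

\begin{proof}
Put $k_+=\kappa_++\eps_0r$ and $k_-=-\kappa_-+\eps_0r$. Solving for the resolvent gives
\begin{equation}\label{eq:yos}
A^\lambda(x,r)=
\begin{cases}
(-\kappa_-+\eps_0x)/(1+\lambda\eps_0),&x-r\le\lambda k_-,\\
(x-r)/\lambda,&\lambda k_-\le x-r\le\lambda k_+,\\
(\kappa_++\eps_0x)/(1+\lambda\eps_0),&x-r\ge\lambda k_+ .
\end{cases}
\end{equation}

\step{Upper bound.}
Following \cite{OccChaos,OccYosida}, we integrate the source before squaring it. The reference is bounded uniformly in $P$. By \eqref{eq:yos},
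\[
|A^\lambda-A^0|(X_t,R_t)\le C\iota_t+C\lambda(1+|X_t|),\qquad\iota_t=\I_{\{|X_t-R_t|\le C\lambda\}}.
\]
Condition on the path up to time $t$. Almost surely, the law of $B_{t+\cdot}-B_t$, continued by a Brownian motion of variance rate $2$, belongs to $\cP$. Hence
\[
\E^P\Big(\int_0^1\iota_t\,dt\Big)^2=2\,\E^P\int_0^1\iota_t\int_t^1\iota_{t'}\,dt'\,dt\le2\,\Theta(C\lambda)^2 .
\]
So $D_t=\rho\int_0^t(A^\lambda-A^0)(X_u,R_u)\,du$ satisfies $\E^P\sup_t|D_t|^2\le C\Theta(C\lambda)^2+C\lambda^2$.

The process $\widetilde Y=Y^\lambda-Y^0+D$ solves a backward equation with terminal value $D_1$. Its driver is bounded by
\[
C\big(|\widetilde Y_t|+\E^P|\widetilde Y_t|+|Z^\lambda_t-Z^0_t|+|D_t|+\E^P|D_t|\big).
\]
Apply It\^o's formula to $\widetilde Y^2$, followed by the inequalities of Young, Gronwall and Doob. This gives $\mathcal E(\lambda)^2\le C\sup_P\E^P\sup_t|D_t|^2$. We conclude by Proposition~\ref{prop:upper}.

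\step{Lower bound.}
We may assume that $s<1$. Take $P$ and $\chi$ from Theorem~\ref{thm:contact}(ii). Let $x_0=\|\chi\|_\infty+\kappa_-/\eps_0$, and use the observable $x\mapsto x_0+\chi(x-x_0)$. Under every $P'\in\cP$ we then have $X-R=B-R^{P',\chi}$, and $k_-\ge0$ for $r=R_t$.

Put $\bar\kappa=(\kappa_++\kappa_-)/2$. When $k_-\ge0$, formula \eqref{eq:yos} gives
\[
(A^0-A^\lambda)(x,r)\ge\bar\kappa\,\I_{\{0<x-r\le\bar\kappa\lambda\}}-C\lambda(1+|x|).
\]
Indeed, $A^\lambda=A^0/(1+\lambda\eps_0)$ for $x\le r$, and $A^\lambda\le A^0$ for $x>r$. On the indicated strip, $A^0\ge k_+$ and $A^\lambda\le k_-+\bar\kappa=k_+-\bar\kappa$.

Let $\check P$ be the law of $-B$ under $P$. Since $\chi$ is odd, passing from $P$ to $\check P$ changes the sign of $X-R$ in law. By Theorem~\ref{thm:contact}(i), no time is spent on $\{X=R\}$. So for each small $\lambda$, one of these two laws, say $P'$, gives the strip an expected occupation time of at least $\frac12\cO^{P,\chi}(\bar\kappa\lambda)$. Therefore
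\[
\mathcal E(\lambda)\ge\E^{P'}[Y^0_0-Y^\lambda_0]=\rho\,\E^{P'}\int_0^1(A^0-A^\lambda)(X_t,R_t)\,dt\ge c\lambda^s-C\lambda .
\]
As $s<1$, the claim follows.
\end{proof}

\section{Discussion, limitations and future perspectives}

\subsection{Exact scope of the results}

The examples have no drift and no control, and their diffusion coefficient is $\sigma=1$. They therefore limit what can be proved in any larger class that allows all Lipschitz observables. The Carleson estimate holds for all elliptic processes. The upper bound with the precise exponent $\alpha$ is proved for $X=x_0+B$. In Theorem~\ref{thm:contact}(ii), the observable depends on $s$ and $\Lambda$, and its Lipschitz constant may be large.

\subsection{Future perspectives}

Definition~\ref{def:block} is a variational formula for $\alpha(\Lambda)$, and we have not found a closed form. We do not know whether the logarithm in Proposition~\ref{prop:upper} is needed, or how the worst exponent depends on a prescribed Lipschitz constant. It also remains to describe the collective references on the whole time interval, where Theorem~\ref{thm:carleson} gives only a necessary condition.

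\section*{Conclusion}

Averaging over the population constrains the collective reference, but on porous sets of times the only constraint is $1/2$-H\"older continuity. Such sets suffice to carry nearly optimal concentration along a curve. A threshold generated by the population therefore has the same worst-case contact exponent as a threshold chosen arbitrarily, and this exponent is smaller than one whenever the volatility is uncertain.

\begin{thebibliography}{99}

\bibitem{AFS} Astala, K., Faraco, D. \& Sz\'ekelyhidi, L. (2008). Convex integration and the $L^p$ theory of elliptic equations. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)}, 7(1), 1--50.

\bibitem{BassBurdzy} Bass, R. F. \& Burdzy, K. (2001). The supremum of Brownian local times on H\"older curves. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37, 627--642. Part II: arXiv:2307.13001.

\bibitem{Bohr} Bohr, H. (1935). Ein allgemeiner Satz \"uber die Integration eines trigonometrischen Polynoms. \emph{Prace Mat.-Fiz.}, 43, 273--288.

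\bibitem{DongLi} Dong, H. \& Li, Z. (2026). On one-space dimensional parabolic equations with measurable coefficients: Sobolev estimates and the Alexandrov maximum principle. arXiv:2609.25568.

\bibitem{Dynkin} Dyn'kin, E. M. (1980). Free interpolation sets for H\"older classes. \emph{Math. USSR-Sb.}, 37, 97--117.

\bibitem{GPZ} Gurel-Gurevich, O., Peres, Y. \& Zeitouni, O. (2014). Localization for controlled random walks and martingales. \emph{Electron. Commun. Probab.}, 19, no. 24.

\bibitem{Gyongy} Gy\"ongy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields}, 71, 501--516.

\bibitem{HWZ} Hu, M., Wang, F. \& Zheng, G. (2016). Quasi-continuous random variables and processes under the $G$-expectation framework. \emph{Stochastic Process. Appl.}, 126, 2367--2387.

\bibitem{KPV} Kamin, S., Peletier, L. A. \& V\'azquez, J. L. (1991). On the Barenblatt equation of elasto-plastic filtration. \emph{Indiana Univ. Math. J.}, 40, 1333--1362.

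\bibitem{Source} Kayembe Tshiswaka, T., Mabela Matendo, R., Bosonga Bofeki, J.-P. \& Mbuyi Mukendi, E. (2026). Robust McKean--Vlasov variational systems with asymmetric loss aversion: well-posedness, stability, and propagation of chaos for the forward and regularized backward systems. arXiv:2606.30526.

\bibitem{OccYosida} Kayembe Tshiswaka, T., Mabela Matendo, R., Kabengele Mpunga, Y. \& Bosonga Bofeki, J.-P. (2026). Occupation times at a moving interface and sharp Yosida rates for McKean--Vlasov BSDEs with jumps and fuzzy selections. arXiv:2610.14650.

\bibitem{OccChaos} Kayembe Tshiswaka, T., Mabela Matendo, R., Ntumba Badibanga, S. \& Bosonga Bofeki, J.-P. (2026). Occupation-based propagation of chaos for McKean--Vlasov forward--backward systems with jumps and monotone sources. arXiv:2609.15346.

\bibitem{Krylov} Krylov, N. V. (1980). \emph{Controlled Diffusion Processes}. Springer.

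\bibitem{Krylov16} Krylov, N. V. (2016). On parabolic equations in one space dimension. \emph{Comm. Partial Differential Equations}, 41(4), 644--664.

\bibitem{Lowther} Lowther, G. (2010). Nondifferentiable functions of one-dimensional semimartingales. \emph{Ann. Probab.}, 38, 76--101.

\bibitem{PardouxPeng} Pardoux, E. \& Peng, S. (1990). Adapted solution of a backward stochastic differential equation. \emph{Systems Control Lett.}, 14(1), 55--61.

\bibitem{Stein} Stein, E. M. (1993). \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press.

\bibitem{Strichartz} Strichartz, R. S. (1980). Bounded mean oscillation and Sobolev spaces. \emph{Indiana Univ. Math. J.}, 29, 539--558.

\end{thebibliography}
\end{document}
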